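# Convergence rates beyond $\sqrt\delta$ for modified Landweber methods with twice differentiable operators satisfying the tangential cone condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

The modified Landweber iteration is known to be order optimal under the tangential cone condition with constant $\eta\le1/4$ and Hölder source conditions with exponent $\mu\le1/2$. We prove order optimality for $\eta<1$ and $0<\mu\le1$, assuming for $\mu>1/2$ that the operator is twice differentiable at the solution. Under the same hypotheses, a variant with linear correction steps and a-posteriori stopping is order optimal for every $\mu>0$. Neither range invariance nor smallness of the source element is required. If the second derivative is replaced by Lipschitz continuity of the first, then no method can guarantee a Hölder rate better than $\sqrt\delta$.

## 1 Introduction

We are concerned with ill-posed equations

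$$F(x)=y^\delta \tag{1}$$

for a nonlinear operator $F$ between real Hilbert spaces $X$ and $Y$. The data satisfy $\|y^\delta-y\|\le\delta$, where $y=F(x^\dagger)$. Scherzer [14] proposed to regularize (1) by the modified Landweber iteration

$$x_{n+1}=x_n-F'(x_n)^*\big(F(x_n)-y^\delta\big)-\alpha_n(x_n-x_0). \tag{2}$$

We study its accuracy under Hölder source conditions

$$x^\dagger-x_0=(T^*T)^\mu z,\qquad \|z\|\le Z,\qquad T:=F'(x^\dagger), \tag{3}$$

with $\mu,Z>0$. The optimal error bound for linear problems is of order $Z^{1/(2\mu+1)}\delta^{2\mu/(2\mu+1)}$; see [4].

Egger [3] showed that (2), stopped a-priori, attains this order for $\mu\le1/2$ under the tangential cone condition with constant $\eta\le1/4$. He left efficient a-posteriori stopping as an open question. Kaltenbacher [11] obtained rates for (2) in Banach spaces. For ordinary Landweber iteration, rates up to $\sqrt\delta$ were proved in [7] under a range invariance condition. The recent papers [8, 5] obtain the rate $\sqrt\delta$ for related methods, again under range invariance.

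The results on faster rates that we know of rest on other hypotheses. Write $x^\dagger-x_0=T^*w$, and let $L$ be a Lipschitz constant of $F'$. Neubauer [12] treats Tikhonov regularization for $1/2\le\mu\le1$ if $L\|w\|<1$. Jin and Tautenhahn [9] treat Newton-type methods with the discrepancy principle for all $\mu\ge1/2$ if $L\|w\|$ is sufficiently small. These two results need no cone condition. A second theorem in [9] covers all $\mu>0$. It assumes a factorization of $F'$, a further structural estimate, and smallness of $\|x_0-x^\dagger\|$ relative to the constants in both.

We show that the cone condition with any $\eta<1$, together with the existence of $F''(x^\dagger)$ when $\mu>1/2$, is sufficient. Under these hypotheses:

- The unchanged iteration (2) is order optimal for $0<\mu\le1$, with an a-priori rule or with the balancing principle (Theorems 3.3 and 3.4). Its best guaranteed rate thus improves from $\delta^{1/2}$ to $\delta^{2/3}$.
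- A corrected version of (2), controlled by residual tests, is order optimal for every $\mu>0$ as $\delta\to0$. It needs $O(\delta^{-2/(2\mu+1)})$ steps and no knowledge of $\mu$, $Z$ or $F''$ (Theorem 4.4).

The assumption on the second derivative cannot be omitted. We construct an operator with Lipschitz derivative and arbitrarily small cone constant for which no method guarantees a Hölder rate better than $\sqrt\delta$, even if (3) holds for all $\mu$ (Theorem 5.1).

Section 2 contains the assumptions and the key estimate on $F'$. Section 3 treats the iteration (2), and Section 4 its corrected version. The counterexample is given in Section 5, and a short discussion closes the paper.

## 2 Basic assumptions and preliminary results

Let $\rho>0$ satisfy $\|x_0-x^\dagger\|\le\rho$, and set $\mathcal U=\{x:\|x-x^\dagger\|\le3\rho\}$ and $u=x^\dagger-x_0$.

**Assumption 2.1.** $F$ is continuously Fréchet differentiable near $\mathcal U$. There are $0\le\eta<1$ and $0<\kappa<1-\eta$ such that, for all $x,\tilde x\in\mathcal U$, we have $\|F'(x)\|^2\le\kappa$ and

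$$\|F(x)-F(\tilde x)-F'(\tilde x)(x-\tilde x)\|\le\eta\|F(x)-F(\tilde x)\|. \tag{4}$$

This assumption is in force throughout Sections 2–4. For bounded $F'$, the bound by $\kappa$ is achieved by scaling (1), which does not affect (4). We put

$$\tau=\frac{1+\eta}{1-\eta-\kappa}>1 .$$

Two immediate consequences of (4) are

$$(1-\eta)\|F(x)-F(\tilde x)\|\le\|F'(\tilde x)(x-\tilde x)\|\le2\|F(x)-F(\tilde x)\|, \tag{5}$$

$$\|F(x)-y^\delta-F'(x)(x-x^\dagger)\|\le\eta\|F(x)-y^\delta\|+(1+\eta)\delta. \tag{6}$$

The second assumption is used only for $\mu>1/2$.

**Assumption 2.2.** The map $F'$, with values in $\mathcal L(X,Y)$, is Fréchet differentiable at $x^\dagger$.

Then $B=F''(x^\dagger)$ is a bounded symmetric bilinear map [2, (8.12.2)], and

$$\omega(s)=\sup_{0<\|e\|\le s}\frac{\|F'(x^\dagger+e)-T-B(e,\cdot)\|}{\|e\|},\qquad 0<s\le3\rho,$$

is finite and tends to zero with $s$. In particular, $\|F'(x)-T\|\le L\|x-x^\dagger\|$ on $\mathcal U$ with $L=\|B\|+\omega(3\rho)$.

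Generic constants $c$ depend only on $\eta,\kappa,\mu,\alpha_0$. Constants $C$ and smallness thresholds for $\delta$ may also depend on $\rho$, $Z$ and, if $\mu>1/2$, on $\|B\|$ and $\omega$.

For comparison, we recall the result that we improve.

**Theorem 2.3** ([3, Theorems 4.5 and 4.6]). *Let (4) hold with $\eta\le1/4$ and (3) with $0<\mu\le1/2$. Let $\alpha_0\le1/8$ and $\alpha_{n+1}\ge\alpha_n(1-\alpha_n)$. If (2) is stopped at $\alpha_N\sim(\delta/\|z\|)^{2/(2\mu+1)}$, then $\|x_N-x^\dagger\|=O(\|z\|^{1/(2\mu+1)}\delta^{2\mu/(2\mu+1)})$.*

We shall use the standard spectral estimates [4]: if $\|A\|\le1$ and $S=I-A^*A$, then

$$\|(A^*A)^aS^k\|\le c_a(k+1)^{-a}\quad(a\ge0),\qquad \Big\|\sum_{i<k}S^iA^*\Big\|\le\sqrt k, \tag{7}$$

with $c_a=1$ for $a\le1$.

Our key observation is that the cone condition forces $F''(x^\dagger)$ to be small on the subspace where $T$ is small.

**Lemma 2.4.** *Let Assumptions 2.1 and 2.2 hold. For every $\varepsilon\in(0,1]$ there are $K\ge1$ and $s\in(0,\rho]$ such that, for $\|e\|\le s$ and all $h\in X$,*

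$$\|(F'(x^\dagger+e)-T)h\|\le\varepsilon\|e\|\|h\|+K\big(\|e\|\|Th\|+\|Te\|\|h\|\big). \tag{8}$$

*Proof.* Choose $s\le\rho$ with $\omega(s)\le\varepsilon/3$, and let $\|h\|=1$. The remainder $F(x^\dagger+sh)-y-sTh$ differs from $\frac12s^2B(h,h)$ by at most $\frac12s^2\omega(s)$. By (4) and (5), its norm is at most $s\|Th\|/(1-\eta)$. Hence

$$\|B(h,h)\|\le\frac\varepsilon3+\frac{2\|Th\|}{(1-\eta)s}.$$

Let $\theta=\varepsilon(1-\eta)s/6$, and let $P$ be the spectral projector of $T^*T$ for $[0,\theta^2]$. Then $\|B(h,h)\|\le\frac23\varepsilon\|h\|^2$ on $PX$. For unit vectors $e,h\in PX$, polarization gives

$$\|B(e,h)\|\le\tfrac14\cdot\tfrac23\varepsilon\big(\|e+h\|^2+\|e-h\|^2\big)=\tfrac23\varepsilon .$$

For general $e,h$ we write

$$B(e,h)=B(Pe,Ph)+B((I-P)e,Ph)+B(e,(I-P)h)$$

and use $\|(I-P)v\|\le\|Tv\|/\theta$. Since $\omega(s)\le\varepsilon/3$, this gives (8) with $K=\max\{1,\|B\|/\theta\}$. □

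An estimate of the form (8) with $\varepsilon=0$ is a hypothesis in [9, Assumption 6]. Our assumptions imply neither that hypothesis nor range invariance.

**Example 2.5.** Let $x^\dagger=0$. The operator on $\ell^2$ that maps $(\xi_k)_{k\ge1}$ to $\big(2^{-k}(\xi_k+\sin(k\xi_k)/(4k))\big)_{k\ge1}$ is smooth and satisfies (4) globally with $\eta=2/3$. If $h$ is $\pi/k$ times the $k$th unit vector, the Taylor remainder at $0$ has norm $\|Th\|/5$. So (8) with $\varepsilon=0$ fails on every ball around $0$. As $x_0$ is unrestricted, $L\|w\|$ can be arbitrarily large.

Next, let $F(x)=Tx/(1+(g,x))$ with $12\rho\|g\|\le1$. This operator is analytic near $\mathcal U$, and

$$F'(x)h=\Big(1+\frac{(g,h)}{1+(g,x)}\Big)\big(F(x+h)-F(x)\big),$$

so (4) holds with $\eta=2/3$. If $g$ is not in the range of $T^*$ and $Tx\ne0$, the range of $F'(x)^*$ is not contained in that of $T^*$. Thus there is no factorization $F'(x)=R_xT$ with bounded $R_x$.

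## 3 Convergence rates for the modified Landweber iteration

In this section (3) holds with $0<\mu\le1$, and the positive parameters satisfy

$$\alpha_0\le\tfrac18,\qquad \alpha_n\to0,\qquad \alpha_n(1-\alpha_n)^{\min\{1,\,1/(2\mu)\}}\le\alpha_{n+1}\le\alpha_n . \tag{9}$$

The choice $\alpha_n=2/(n+16)$ satisfies (9) for all these $\mu$. We call $n$ *admissible* if $\tau\delta\le\rho\sqrt{\alpha_n}$. We write $e_n=x_n-x^\dagger$, $r_n=F(x_n)-y^\delta$ and $A_n=F'(x_n)$, and omit the index $n$ within a single step.

**Lemma 3.1.** *Let $D,d,E_n\ge0$ and $E_{n+1}\le(1-\frac32\alpha_n)E_n+D\alpha_n^{1+2\mu}+d$ for $n_0\le n<n_1$. Then $E_n\le M\alpha_n^{2\mu}+d/\alpha_n$ for $n_0\le n\le n_1$, where $M=\max\{2D,E_{n_0}\alpha_{n_0}^{-2\mu}\}$.*

*Proof.* The bound for $E_n$ implies $E_{n+1}\le M(1-\alpha_n)\alpha_n^{2\mu}+d/\alpha_n$, and (9) completes the induction. □

### 3.1 Basic a-priori estimates

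We begin with the energy argument of [14, 3], arranged so that every $\eta<1$ is allowed. Let $\chi_n=1$ if $\|r_n\|\le\tau\delta$, and $\chi_n=0$ otherwise. For $x_n\in\mathcal U$, (6) gives

$$(Ae,r)\ge\kappa\|r\|^2+(1-\eta-\kappa)\|r\|(\|r\|-\tau\delta)\ge\kappa\|r\|^2-\tfrac14\tau^2\delta^2\chi_n. \tag{10}$$

We have $e_{n+1}=(1-\alpha)e-A^*r-\alpha u$, which is a convex combination of $e-A^*r/(1-\alpha)$ and $-u$. Therefore

$$\|e_{n+1}\|^2\le(1-\alpha)\|e\|^2-2(Ae,r)+\tfrac87\kappa\|r\|^2+\alpha\rho^2\le(1-\alpha)\|e\|^2+\alpha\rho^2+\tfrac12\tau^2\delta^2 .$$

By induction, $\|e_n\|^2\le\frac32\rho^2$ for all admissible $n$. In particular, these iterates are well defined.

Now expand the square, using (10) and $\|A^*r+\alpha u\|^2\le\frac54\kappa\|r\|^2+5\alpha^2Z^2$:

$$\|e_{n+1}\|^2\le(1-\tfrac{15}8\alpha)\|e\|^2-\tfrac\kappa2\|r\|^2+2\alpha|(u,e)|+5\alpha^2Z^2+\tfrac12\tau^2\delta^2\chi_n .$$

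Let $\mu\le1/2$ and $\hat r=\max\{\|r\|,\delta\}$. Then $\hat r^2\le\|r\|^2+\delta^2\chi_n$, and $\|Te\|\le4\hat r$ by (5). The interpolation inequality $\|(T^*T)^\mu e\|\le\|Te\|^{2\mu}\|e\|^{1-2\mu}$ and Young's inequality yield

$$2\alpha|(u,e)|\le8(\hat r^2)^\mu(\alpha\|e\|^2)^{\frac12-\mu}(Z^2\alpha^{1+2\mu})^{\frac12}\le\tfrac\kappa4\hat r^2+\tfrac38\alpha\|e\|^2+cZ^2\alpha^{1+2\mu}.$$

Consequently,

$$\|e_{n+1}\|^2+\tfrac\kappa4\|r_n\|^2\le(1-\tfrac32\alpha_n)\|e_n\|^2+cZ^2\alpha_n^{1+2\mu}+\tau^2\delta^2\chi_n. \tag{11}$$

**Lemma 3.2.** *If $\mu\le1/2$, then for all admissible $n$,*

$$\|e_n\|\le cZ\alpha_n^\mu+\tau\delta/\sqrt{\alpha_n}. \tag{12}$$

*Proof.* Apply Lemma 3.1 to (11), with $n_0=0$ and $\|e_0\|\le Z$. □

### 3.2 Estimates for smoother solutions

Let $1/2<\mu\le1$, and let Assumption 2.2 hold. Conditions (3) and (9) also hold with exponent $1/2$, so $\|e_n\|\le C_0\sqrt{\alpha_n}+\tau\delta/\sqrt{\alpha_n}$ with $C_0=cZ$. If $\delta>C_0\alpha_n$, this is at most $2\tau\delta/\sqrt{\alpha_n}$.

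It remains to consider the admissible indices with $\delta\le C_0\alpha_n$. They form an initial segment, on which $\|e_n\|\le2\tau C_0\sqrt{\alpha_n}$.

Following an idea from Neubauer's analysis of Tikhonov regularization [12], we remove the bias of the linearized problem. Set

$$b_n=\alpha_n(T^*T+\alpha_n)^{-1}u,\qquad v_n=e_n+b_n .$$

Spectral calculus and $0\le\alpha_n-\alpha_{n+1}\le\alpha_n^2$ give

$$\|b_n\|\le Z\alpha_n^\mu,\qquad\|Tb_n\|\le Z\alpha_n,\qquad\|b_{n+1}-b_n\|\le\alpha_n\|b_n\|.$$

With $R=F(x_n)-y-Te$, the iteration becomes $v_{n+1}=\tilde v+g$, where

$$\tilde v=(1-\alpha)v-T^*(Tv+R+y-y^\delta),\qquad g=b_{n+1}-b_n-(A-T)^*r. \tag{13}$$

Define

$$V=(\|Tv\|^2+\alpha\|v\|^2)^{1/2},\qquad Q=V+\alpha^{\mu+1/2}.$$

The bounds on $e$ and $b$, together with (5) and $\delta\le C_0\alpha$, show that

$$\|e\|+\|v\|\le C\min\{\sqrt\alpha,\,Q/\sqrt\alpha\},\qquad\|Te\|+\|r\|\le C(V+\alpha).$$

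Multiplying these estimates gives

$$\|e\|^2\le CQ,\qquad\|e\|(\|Te\|+\|r\|)\le C\sqrt\alpha\,Q. \tag{14}$$

Let $\varepsilon\in(0,1]$, and take $K,s$ from Lemma 2.4. Until $\varepsilon$ is fixed, the constants $C$ are independent of $\varepsilon$, $K$ and $s$. Choose $\bar\alpha\in(0,\alpha_0]$ with $K\sqrt{\bar\alpha}\le\varepsilon$ and $2\tau C_0\sqrt{\bar\alpha}\le s$, and suppose that $\alpha=\alpha_n\le\bar\alpha$.

Integrating (8) along the segment from $x^\dagger$ to $x_n$ and using (14), we obtain

$$\|R\|\le\tfrac\varepsilon2\|e\|^2+K\|e\|\|Te\|\le C\varepsilon Q.$$

Also by (14),

$$\|g\|\le Z\alpha^{1+\mu}+L\|e\|\|r\|\le C\sqrt\alpha\,Q\le C\varepsilon Q .$$

A second application of (8) gives

$$\begin{aligned}|(r,(A-T)v)|&\le\|r\|\|e\|(\varepsilon\|v\|+K\|Tv\|)+K\|r\|\|Te\|\|v\|\\&\le C\varepsilon QV+CK(V^2+\alpha^2)\|v\|\\&\le C\varepsilon Q^2+CK\alpha^{3/2}V .\end{aligned}$$

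In the last step we used $\|v\|\le C\sqrt\alpha$ for the term with $V^2$, and $\|v\|\le V/\sqrt\alpha$ for the term with $\alpha^2$. Since $\mu\le1$, it follows that

$$|(g,v)|\le C\varepsilon Q^2+CK\alpha^{\mu+1/2}V .$$

For the main part of (13), we use $\|T\|\le1$ and complete the square:

$$\begin{aligned}\|\tilde v\|^2&\le(1-\alpha)^2(\|v\|^2-\|Tv\|^2)+\|\alpha Tv+R+y-y^\delta\|^2\\&\le(1-\tfrac32\alpha)\|v\|^2-\tfrac38V^2+C\varepsilon Q^2+2\delta^2 .\end{aligned}$$

Moreover, $\|\tilde v-v\|\le CQ+\delta$. Inserting these bounds into

$$\|v_{n+1}\|^2=\|\tilde v\|^2+2(g,v)+2(g,\tilde v-v)+\|g\|^2$$

yields

$$\|v_{n+1}\|^2\le(1-\tfrac32\alpha)\|v\|^2-\tfrac38V^2+C_1\varepsilon Q^2+C_1K\alpha^{\mu+1/2}V+3\delta^2,$$

with $C_1\ge1$ independent of $\varepsilon$. We now fix $\varepsilon=1/(8C_1)$. By $Q^2\le2V^2+2\alpha^{1+2\mu}$ and Young's inequality, the terms containing $V$ are absorbed, and

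$$\|v_{n+1}\|^2\le(1-\tfrac32\alpha_n)\|v_n\|^2+C\alpha_n^{1+2\mu}+3\delta^2. \tag{15}$$

**Theorem 3.3.** *Let Assumption 2.1 hold, and let (3) and (9) hold with $0<\mu\le1$ and any $Z>0$. If $\mu>1/2$, let Assumption 2.2 hold as well. Then the iterates (2) satisfy*

$$\|x_n-x^\dagger\|\le C\alpha_n^\mu+2\tau\frac{\delta}{\sqrt{\alpha_n}}\qquad\text{for all admissible }n. \tag{16}$$

*Proof.* Only the case $\mu>1/2$, $\delta\le C_0\alpha_n$ is left. Let $n_0$ be the first index with $\alpha_{n_0}\le\bar\alpha$. Then $\alpha_{n_0}\ge\frac78\bar\alpha$. For $n\le n_0$, the bound $\|e_n\|\le2\rho$ therefore gives $\|e_n\|+\|v_n\|\le C\alpha_n^\mu$. For $n>n_0$, Lemma 3.1 and (15) give $\|v_n\|^2\le C\alpha_n^{2\mu}+3\delta^2/\alpha_n$. Finally, $\|e_n\|\le\|v_n\|+Z\alpha_n^\mu$. □

### 3.3 Stopping rules

The noise term in (16) is explicit. We can therefore use the balancing principle in the manner of [1], as was suggested in [3].

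**Theorem 3.4.** *Let the assumptions of Theorem 3.3 hold, and choose $N$ by one of the following rules.*

*(a) $N$ is the first index with $\alpha_N\le(\delta/Z)^{2/(2\mu+1)}$.*

*(b) $N$ is the first admissible index with $\|x_N-x_m\|\le8\tau\delta/\sqrt{\alpha_m}$ for all admissible $m\ge N$.*

*Then $\|x_N-x^\dagger\|\le C\delta^{2\mu/(2\mu+1)}$ for all sufficiently small $\delta>0$.*

*Proof.* In case (a), $\alpha_{n+1}\ge\frac78\alpha_n$ gives $\alpha_N\sim\delta^{2/(2\mu+1)}$. So $N$ is admissible for small $\delta$, and (16) applies.

For (b), let $n_*$ be the first index at which the first term in (16) is at most the second. Again $\alpha_{n_*}\sim\delta^{2/(2\mu+1)}$, and $n_*$ is admissible for small $\delta$. All admissible $m\ge n_*$ satisfy $\|e_m\|\le4\tau\delta/\sqrt{\alpha_m}$. Hence $N\le n_*$, and

$$\|e_N\|\le\|x_N-x_{n_*}\|+\|e_{n_*}\|\le12\tau\delta/\sqrt{\alpha_{n_*}}.\qquad\square$$

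**Remark 3.5.** The range $\mu\le1$ in (16) is maximal. For $\delta=0$, the error recursion gives $\alpha_n\|u\|\le\|e_{n+1}\|+2\|e_n\|$. So $\|e_n\|=o(\alpha_n)$ is possible only if $x_0=x^\dagger$.

## 4 The corrected modified Landweber method

The iteration (2) saturates, and rule (b) needs iterates far beyond the stopping index. We now remove both drawbacks.

Fix $\alpha_n=2/(n+16)$, and let $0<\tau\delta\le t\le1$. For the iterates (2), define

$$n(t)=\min\{n\ge1/t:\ \|F(x_n)-y^\delta\|\le t\}.$$

The *correction of a point $\bar x$ at level $t$* is computed as follows. With $A=F'(\bar x)$ and $\xi_0=x_0$, iterate

$$f_k=F(\bar x)+A(\xi_k-\bar x)-y^\delta,\qquad\xi_{k+1}=\xi_k-A^*f_k, \tag{17}$$

and return the first $\xi_k$ with $\|f_k\|\le(1-\kappa/2)t$. This is a step of Kaltenbacher's Newton–Landweber method [10], with an inner residual test of the kind used by Hanke [6] and Rieder [13].

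**The method.** Let $q=1-\kappa/4$, let $J$ be the largest integer with $q^{-J}\tau\delta\le1$, and set $t_j=q^{j-J}\tau\delta$. Start with $\bar x_0=x_{n(t_0)}$. For $j=0,\dots,J$:

1. Compute the correction $\tilde x_j$ of $\bar x_j$ at level $t_j$.
2. If $j=J$, return $x^\delta=\tilde x_J$.
3. If $\|F(\tilde x_j)-y^\delta\|\le t_{j+1}$, accept the correction and set $\bar x_{j+1}=\tilde x_j$. Otherwise set $\bar x_{j+1}=x_{n(t_{j+1})}$.

Since $n(t_j)$ is nondecreasing in $j$, the sequence (2) is computed only once, and only as far as it is requested. The only parameters of the method are $\delta$, $\eta$ and $\kappa$.

We first show that (2) always supplies the requested points.

**Lemma 4.1.** *Let (3) hold with $\mu\le1/2$, let $\delta$ be sufficiently small, and let $\tau\delta\le t\le1$. Then $n(t)$ exists, is admissible, and satisfies $n(t)\le Ct^{-2/(2\mu+1)}$. If $\mu=1/2$, then $\|e_{n(t)}\|\le C\sqrt t$.*

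*Proof.* Let $m=\lceil t^{-2/(2\mu+1)}\rceil\ge1/t$. Suppose that $m'\ge m$ is admissible and $\|r_n\|>t$ for $m\le n\le m'$. Then $\chi_n=0$ for these $n$. Summing (11) and using (12), we find

$$\tfrac\kappa4(m'-m+1)t^2\le\|e_m\|^2+C\sum_{n\ge m}n^{-1-2\mu}\le C(m^{-2\mu}+m\delta^2)\le Cmt^2 .$$

Hence $m'<\Lambda m$ for an integer $\Lambda$ independent of $t$ and $\delta$. The index $\Lambda m\le C\delta^{-2/(2\mu+1)}$ is admissible for small $\delta$, so $n(t)\le\Lambda m$. For $\mu=1/2$ this means $1/t\le n(t)\le C/t$, and (12) gives the last assertion. □

In the next two lemmas, $A=F'(\bar x)$ and $S=I-A^*A$, where

$$\|\bar x-x^\dagger\|\le2\rho,\qquad\|F(\bar x)-y^\delta\|\le t,\qquad\tau\delta\le t\le1. \tag{18}$$

The first lemma is the classical analysis of the discrepancy principle [4], with an additional defect term $\gamma$. We write $\nu=2\mu/(2\mu+1)$.

**Lemma 4.2.** *Under (18), the iteration (17) stops at a finite index $k$, and $\tilde x=\xi_k$ satisfies $\|\tilde x-x^\dagger\|\le\rho$ and $\|A(\tilde x-x^\dagger)\|\le2t$. If, for some $M>0$ and $\gamma\ge0$,*

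$$\|S^iu\|\le M(i+1)^{-\mu}+\gamma\qquad\text{for all }i\ge0,$$

*then $\|\tilde x-x^\dagger\|+t\sqrt k\le c\,(M^{1-\nu}t^\nu+\gamma)$.*

*Proof.* We have $f_i=A(\xi_i-x^\dagger)+\zeta$ with $\zeta=F(\bar x)-y^\delta-A(\bar x-x^\dagger)$. By (6), $\|\zeta\|\le(1-\kappa)t$. Before the iteration stops,

$$\|\xi_i-x^\dagger\|^2-\|\xi_{i+1}-x^\dagger\|^2\ge2\|f_i\|\big((1-\tfrac\kappa2)\|f_i\|-\|\zeta\|\big)\ge\tfrac14\kappa^2t^2 .$$

This proves termination and $\|\tilde x-x^\dagger\|\le\rho$. Also $\|A(\tilde x-x^\dagger)\|\le\|f_k\|+\|\zeta\|\le2t$.

By induction,

$$\xi_i-x^\dagger=-S^iu-\sum_{l<i}S^lA^*\zeta,\qquad f_i=-AS^iu+(I-AA^*)^i\zeta .$$

Put $m_*=(M/t)^{2/(2\mu+1)}$ and $E=M^{1-\nu}t^\nu=t\sqrt{m_*}=Mm_*^{-\mu}$. If $k\ge1$, the stopping test failed at $k-1$. Splitting the power $k-1$ into two halves and using (7), we get

$$\tfrac\kappa2t\le\|AS^{k-1}u\|\le(2/k)^{1/2}\big(M(2/k)^\mu+\gamma\big).$$

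For $k>m_*$ this gives $t\sqrt k\le c(E+\gamma)$. For $k\le m_*$ we have $t\sqrt k\le E$.

Finally, $\|AS^ku\|\le2t$. With $m=\lfloor m_*\rfloor$, it follows that

$$\|S^ku\|=\Big\|S^{k+m}u+\sum_{l<m}S^lA^*AS^ku\Big\|\le E+\gamma+2t\sqrt m\le3E+\gamma .$$

Since $\|\tilde x-x^\dagger\|\le\|S^ku\|+t\sqrt k$, the proof is complete. □

The second lemma transfers the source condition from $T$ to $A$. Part (b) is a commutator estimate of the type used in [9]. Lemma 2.4 makes the coefficient of $\|e\|$ in it as small as we wish.

**Lemma 4.3.** *Let (3) and (18) hold, and put $e=\bar x-x^\dagger$.*

*(a) If $\mu\le1/2$, then $\|S^ku\|\le cZ\big((k+1)^{-\mu}+(t/\rho)^{2\mu}\big)$ for all $k\ge0$.*

*(b) Let $\mu>1/2$ and let Assumption 2.2 hold. For every $\varepsilon\in(0,1]$ there are $K,s>0$, independent of $\bar x$, $t$ and $\delta$, such that $\|e\|\le s$ implies*

$$\|S^ku\|\le cZ\big((k+1)^{-\mu}+\varepsilon\|e\|+K\|Te\|\big)\qquad\text{for all }k\ge0 .$$

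*The constant $c$ does not depend on $\varepsilon$.*

*Proof.* (a) Let $\|h\|=\rho$, so that $\bar x+h\in\mathcal U$. By (5) and $\|F(\bar x)-y\|\le2t$,

$$\|Th\|\le\|T(e+h)\|+\|Te\|\le2\|F(\bar x+h)-F(\bar x)\|+4\|F(\bar x)-y\|\le\frac{2\|Ah\|}{1-\eta}+\frac{8t}\rho\|h\|.$$

By homogeneity, the resulting inequality holds for all $h\in X$. Hence $\|TS^k\|\le c((k+1)^{-1/2}+t/\rho)$. The interpolation inequality gives $\|S^ku\|\le Z\|(T^*T)^\mu S^k\|\le Z\|TS^k\|^{2\mu}$, which proves (a).

(b) Take $K,s$ from Lemma 2.4, and decrease $s$ so that $KLs\le\varepsilon$ and $Ks\le(\varepsilon/K)^{4\mu}$. Since $\|Th\|\le\|Ah\|+L\|e\|\|h\|$, estimate (8) implies

$$\|(A-T)h\|\le\gamma_1\|h\|+\gamma_2\min\{\|Th\|,\|Ah\|\}, \tag{19}$$

where $\gamma_1=2\varepsilon\|e\|+K\|Te\|$ and $\gamma_2=K\|e\|$.

Let $H=I-AA^*$ and $H_0=I-TT^*$. Then

$$H^l-H_0^l=\sum_{i<l}H^i\big[(T-A)T^*+A(T-A)^*\big]H_0^{l-1-i}.$$

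By (19) and (7), both $\|(T-A)T^*H_0^i\|$ and $\|H^iA(T-A)^*\|=\|(T-A)A^*H^i\|$ are at most $\gamma_1(i+1)^{-1/2}+\gamma_2(i+1)^{-1}$. Summation gives

$$\|H^l-H_0^l\|\le4\gamma_1l^{1/2}+8\gamma_2l^{1/4}.$$

Let $T=W(T^*T)^{1/2}$ be the polar decomposition, and set $w=W(T^*T)^{\mu-1/2}z$. Then $u=T^*w$, $\|w\|\le Z$ and $\|H_0^lw\|\le cZ(l+1)^{1/2-\mu}$. With $l=\lceil k/2\rceil$, write

$$S^ku=A^*H^{k-l}\big[H_0^lw+(H^l-H_0^l)w\big]+S^k(T-A)^*w .$$

Here $\|A^*H^{k-l}\|\le\sqrt{2/(k+1)}$, and (19) gives $\|S^k(T-A)^*\|\le\gamma_1+\gamma_2(k+1)^{-1/2}$. Altogether,

$$\|S^ku\|\le cZ\big((k+1)^{-\mu}+\gamma_1+\gamma_2(k+1)^{-1/4}\big).$$

If $k+1\ge(K/\varepsilon)^4$, the last term in parentheses is at most $\varepsilon\|e\|$. Otherwise it is at most $Ks\le(\varepsilon/K)^{4\mu}\le(k+1)^{-\mu}$. □

**Theorem 4.4.** *Let Assumption 2.1 hold, and let (3) hold with any $\mu>0$ and $Z>0$. If $\mu>1/2$, let Assumption 2.2 hold as well. Then there is $\delta_0>0$ such that, for $0<\delta\le\delta_0$, the corrected method is well defined and*

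$$\|x^\delta-x^\dagger\|\le c\,Z^{\frac1{2\mu+1}}\,\delta^{\frac{2\mu}{2\mu+1}}, \tag{20}$$

*where $c$ depends only on $\eta$, $\kappa$ and $\mu$. The method needs at most $C\delta^{-2/(2\mu+1)}$ evaluations of $F$ and applications of $F'(\cdot)$ and $F'(\cdot)^*$.*

*Proof.* Condition (3) also holds with exponent $\min\{\mu,1/2\}$. By Lemmas 4.1 and 4.2 and induction, all $\bar x_j$ exist and satisfy (18) with $t=t_j$. Write $\bar e_j=\bar x_j-x^\dagger$ and $\tilde e_j=\tilde x_j-x^\dagger$, and let $k_j$ be the stopping index of the $j$th correction.

*Step 1: the case $\mu\le1/2$.* Lemmas 4.2 and 4.3(a) give

$$\|\tilde e_j\|+t_j\sqrt{k_j}\le cZ^{1-\nu}t_j^\nu+Ct_j^{2\mu}. \tag{21}$$

Since $2\mu>\nu$ and $t_J=\tau\delta$, this proves (20) for small $\delta$. It also gives $k_j\le Ct_j^{-2/(2\mu+1)}$. Summing this geometric bound and adding the at most $n(t_J)$ steps of (2) proves the estimate of the work.

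*Step 2: for $\mu>1/2$, all late corrections are accepted.* Lemma 4.1 and (21), both with exponent $1/2$, show that

$$\|\bar e_j\|+\|\tilde e_j\|\le C\sqrt{t_j},\qquad k_j\le C/t_j .$$

By (5), $\|T\bar e_j\|\le4t_j$. By Lemma 4.2, $\|T\tilde e_j\|\le2t_j+L\|\bar e_j\|\|\tilde e_j\|\le Ct_j$.

Let $h=\tilde x_j-\bar x_j$. For every $x$ on the segment between $\bar x_j$ and $\tilde x_j$, estimate (8) now yields

$$\|(F'(x)-T)h\|\le C(\varepsilon+K\sqrt{t_j})\,t_j,$$

provided that $C\sqrt{t_j}\le s$. Here $C$ is independent of $\varepsilon$. We choose first $\varepsilon$ and then $\bar t\in(0,1]$ so small that, for $t_j\le\bar t$, this bound applies and is at most $\kappa t_j/8$. Integration along the segment gives

$$\|F(\tilde x_j)-F(\bar x_j)-F'(\bar x_j)h\|\le\tfrac\kappa4t_j .$$

Together with the stopping test in (17), this shows $\|F(\tilde x_j)-y^\delta\|\le qt_j$. Thus $\bar x_{j+1}=\tilde x_j$ whenever $t_j\le\bar t$ and $j<J$.

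*Step 3: the accepted corrections contract the error.* By Lemmas 4.2 and 4.3(b), for any $\varepsilon\in(0,1]$ and sufficiently small $t_j$,

$$\|\tilde e_j\|+t_j\sqrt{k_j}\le cZ^{1-\nu}t_j^\nu+cZ\big(\varepsilon\|\bar e_j\|+4Kt_j\big).$$

Choose $\varepsilon$ with $cZ\varepsilon\le1/2$. Since $\nu<1$, we can decrease $\bar t$, independently of $\delta$, so that

$$\|\tilde e_j\|+t_j\sqrt{k_j}\le c_1Z^{1-\nu}t_j^\nu+\tfrac12\|\bar e_j\|\qquad\text{for }t_j\le\bar t, \tag{22}$$

with $c_1=c_1(\eta,\kappa,\mu)$.

Let $\tau\delta\le\bar t$, and let $j_0$ be the first index with $t_{j_0}\le\bar t$. Then $t_{j_0}\ge q\bar t$. Set $E_j=t_j^{-\nu}\|\bar e_j\|$. Step 2, (22) and $q\ge3/4$ give $E_{j+1}\le\frac43c_1Z^{1-\nu}+\frac23E_j$ for $j_0\le j<J$. Therefore

$$E_j\le4c_1Z^{1-\nu}+(\tfrac23)^{j-j_0}\,2\rho\,(q\bar t)^{-\nu},\qquad j_0\le j\le J .$$

Since $J-j_0\to\infty$ as $\delta\to0$, we have $E_J\le5c_1Z^{1-\nu}$ for small $\delta$. Now (22) with $j=J$ proves (20).

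For $j\ge j_0$, (22) also gives $k_j\le Ct_j^{-2/(2\mu+1)}$. The earlier corrections and the at most $n(t_{j_0})\le C/\bar t$ steps of (2) have a cost bounded independently of $\delta$. Summation over $j$ completes the proof. □

**Remark 4.5.** Suppose that $x^\dagger$ lies in a known closed convex set. Projecting the final approximation onto this set does not increase the error. So Theorems 3.4 and 4.4 also provide feasible approximations with the same rates, as long as Assumption 2.1 holds on the whole ball $\mathcal U$.

## 5 A counterexample

We now show that Lipschitz continuity of $F'$ cannot take the place of Assumption 2.2, whatever method is used.

**Theorem 5.1.** *Let $0<\eta<1$, $0<\kappa<1-\eta$ and $x_0=0$. There are an injective operator $F:\ell^2\to\ell^2$ and a bounded set $\mathcal M\subset\ell^2$ with the following properties.*

*(i) $F'$ is Lipschitz continuous, and both (4) and $\|F'(x)\|^2\le\kappa$ hold on the whole space.*

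*(ii) For every $\mu>0$, all $x^\dagger\in\mathcal M$ satisfy (3) with a common bound $Z$.*

*(iii) For every map $\mathcal R:\ell^2\times(0,\infty)\to\ell^2$ there are $x^\dagger\in\mathcal M$, noise levels $\delta_k\to0$, and data $y_k$ with $\|y_k-F(x^\dagger)\|\le\delta_k$, such that*

$$\|\mathcal R(y_k,\delta_k)-x^\dagger\|\ge c\sqrt{\delta_k/|\log\delta_k|}\qquad\text{for all }k,$$

*where $c>0$ depends only on $\eta$ and $\kappa$.*

*Proof.* We construct an operator $G$ with $\|G'\|\le2$ that has all the other properties. Passing to $F=\frac12\sqrt\kappa\,G$ then changes only the constants in (ii) and (iii).

Let $\varepsilon=\eta/3$. For $k\ge1$, put $\sigma_k=2^{-k}$ and $p_k=\varepsilon\sigma_k/(2k)$, so that $\sum_k(p_k/\sigma_k)^2\le\varepsilon^2$. Define even functions $\phi_k$ by $\phi_k(0)=0$ and $\phi_k'(t)=\max\{-p_k,\min\{t,p_k\}\}$. For $x=(\xi_0,\xi_1,\dots)$, set

$$G(x)=\Big(\xi_0+\sum_{k\ge1}\phi_k(\xi_k),\ \sigma_1\xi_1,\ \sigma_2\xi_2,\ \dots\Big).$$

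(i) Each $\phi_k'$ has Lipschitz constant one. Hence $G$ is Fréchet differentiable, and $G'$ has Lipschitz constant one. With $\Sigma=\operatorname{diag}(1,\sigma_1,\sigma_2,\dots)$, the Cauchy–Schwarz inequality gives

$$\|(G'(x)-\Sigma)h\|\le\varepsilon\|\Sigma h\|.$$

Thus $\|G'(x)\|\le2$ and $\|G(x+h)-G(x)\|\ge(1-\varepsilon)\|\Sigma h\|$, and the Taylor remainder is at most $2\varepsilon\|\Sigma h\|$. So $G$ is injective and satisfies (4), because $2\varepsilon/(1-\varepsilon)\le\eta$.

(ii) The continuous function $\lambda\mapsto1+\sum_kp_k^2\lambda/(\lambda-\sigma_k^2)$ maps $[1,2]$ into itself. Let $\lambda$ be a fixed point, and set $a_k=p_k\lambda/(\lambda-\sigma_k^2)$. Then $p_k\le a_k\le\frac43p_k$ and $\lambda=1+\sum_kp_ka_k$. Let $\mathcal M$ consist of the points

$$x^\beta=(1,\beta_1a_1,\beta_2a_2,\dots),\qquad\beta_k\in\{-1,1\}.$$

They satisfy $\|x^\beta\|^2\le1+\varepsilon^2$. Let $T=G'(x^\beta)$. Since $\phi_k'(\beta_ka_k)=\beta_kp_k$, we have

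$$Tx^\beta=\big(\lambda,(\beta_k\sigma_ka_k)_k\big),\qquad T^*Tx^\beta=\big(\lambda,(\beta_k(\lambda p_k+\sigma_k^2a_k))_k\big)=\lambda x^\beta .$$

So (3) holds for every $\mu>0$, with $z=\lambda^{-\mu}x^\beta$.

(iii) The first component $g_0$ of $G(x^\beta)$ does not depend on $\beta$. Let $\delta_k^2=\sum_{j\ge k}\sigma_j^2a_j^2$. We choose the signs successively. Given $\beta_1,\dots,\beta_{k-1}$, set

$$y_k=(g_0,\ \beta_1\sigma_1a_1,\dots,\beta_{k-1}\sigma_{k-1}a_{k-1},\ 0,0,\dots),$$

and choose $\beta_k$ so that its product with the component of index $k$ of $\mathcal R(y_k,\delta_k)$ is nonpositive. The resulting point $x^\dagger=x^\beta$ satisfies

$$\|y_k-G(x^\dagger)\|=\delta_k,\qquad\|\mathcal R(y_k,\delta_k)-x^\dagger\|\ge a_k\ge p_k$$

for all $k$. From $\sigma_jp_j\le4^{k-j}\sigma_kp_k$ for $j\ge k$, we obtain $\delta_k\le2\sigma_kp_k\le4^{-k}$. Hence $k\le|\log\delta_k|$, and

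$$p_k^2=\frac{\varepsilon\sigma_kp_k}{2k}\ge\frac{\varepsilon\,\delta_k}{4|\log\delta_k|}.\qquad\square$$

**Remark 5.2.** For the operator $G$, we have $x^\beta=T^*w$ with $w=Tx^\beta/\lambda$ and $\|w\|\le1+\varepsilon$. The product of $\|w\|$ and the Lipschitz constant is therefore at most $1+\eta/3$. Since $\eta$ is arbitrary, the constant one in the smallness condition $L\|w\|<1$ of [12] cannot be increased for $\mu>1/2$, for any method.

## 6 Discussion

Under the tangential cone condition, rates beyond $\sqrt\delta$ depend on the regularity of the operator. If $F''(x^\dagger)$ exists, Lemma 2.4 supplies the smallness that is usually demanded of the source element. The modified Landweber iteration is then order optimal up to its saturation at $\mu=1$, and the corrected method is order optimal for all $\mu>0$. With only a Lipschitz derivative and no smallness condition, no method can guarantee these faster rates.

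The results are asymptotic. Although the constant in (20) does not depend on the second derivative, the threshold $\delta_0$ does, and it may be small when $Z$ is large. The cone condition remains a hypothesis, so we make no claim for the optical tomography problem of [3], where it was not verified. We have also not analyzed projection in every step for $\mu>1/2$, or the plain discrepancy principle for the uncorrected iteration.

## References

[1] F. Bauer and T. Hohage. A Lepskij-type stopping rule for regularized Newton methods. *Inverse Problems*, 21:1975–1991, 2005.

[2] J. Dieudonné. *Foundations of Modern Analysis*. Academic Press, New York, 1960.

[3] H. Egger. On the convergence of modified Landweber iteration for nonlinear inverse problems. SFB-Report 2010-017, Graz, 2010.

[4] H. W. Engl, M. Hanke, and A. Neubauer. *Regularization of Inverse Problems*. Kluwer, Dordrecht, 1996.

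[5] J. Gao, X. Lu, and L. Tian. Anderson-accelerated Landweber iteration with regularization guarantees for nonlinear ill-posed problems. arXiv:2611.33677, 2026.

[6] M. Hanke. Regularizing properties of a truncated Newton-CG algorithm for nonlinear inverse problems. *Numer. Funct. Anal. Optim.*, 18:971–993, 1997.

[7] M. Hanke, A. Neubauer, and O. Scherzer. A convergence analysis of the Landweber iteration for nonlinear ill-posed problems. *Numer. Math.*, 72:21–37, 1995.

[8] Q. Jin. Convergence rates of Landweber-type methods for inverse problems in Banach spaces. arXiv:2411.09113, 2024.

[9] Q. Jin and U. Tautenhahn. On the discrepancy principle for some Newton type methods for solving nonlinear inverse problems. *Numer. Math.*, 111:509–558, 2009.

[10] B. Kaltenbacher. Some Newton-type methods for the regularization of nonlinear ill-posed problems. *Inverse Problems*, 13:729–753, 1997.

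[11] B. Kaltenbacher. Convergence rates for the iteratively regularized Landweber iteration in Banach space. In *System Modeling and Optimization*. Springer, 2013.

[12] A. Neubauer. Tikhonov regularisation for non-linear ill-posed problems: optimal convergence rates and finite-dimensional approximation. *Inverse Problems*, 5:541–557, 1989.

[13] A. Rieder. On the regularization of nonlinear ill-posed problems via inexact Newton iterations. *Inverse Problems*, 15:309–327, 1999.

[14] O. Scherzer. A modified Landweber iteration for solving parameter estimation problems. *Appl. Math. Optim.*, 38:45–68, 1998.
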